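\documentclass[aps,prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\Dm}{D_{\mathrm{meas}}}

\begin{document}

\title{Local quantum noise protects quantum classifiers at every circuit depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The noise in a quantum classifier can be turned into a guarantee against adversarial examples. Du, Hsieh, Liu, Tao and Liu showed this for global depolarisation, which commutes with every gate and so gives a bound that is independent of the circuit. Noise that acts on each qubit separately does not commute with the gates, and a circuit can resist it by error correction. How much protection is then left? We answer this for circuits of any depth and with arbitrary gates, under local depolarisation or, more generally, Markovian Pauli noise. Suppose that the noise would shrink the polarisation of an idle qubit by a total factor $\lambda$. We prove that a score margin $g$ on $n$ qubits certifies the trace-distance radius $g/(2\sqrt{1-(1-\lambda^2)^n})$. The constant is optimal within a factor $\sqrt2$ for all parameters, and it is asymptotically optimal for deep and wide circuits. With global noise included, the theorem contains that of Du \emph{et al.} and the later margin bound of Weber \emph{et al.} It rests on an exact extremal property: no circuit makes the determinant or the least eigenvalue of its output, or the fidelity between two outputs, smaller than the idle circuit does. The same property, together with a bound on the largest eigenvalue, gives the worst-case differential privacy exponent within a factor $1.2$ at every depth, and asymptotically exactly at large depth.
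\end{abstract}

\maketitle

\section{Introduction}

A noisy device cannot respond sharply to a small change in its input. This limits what it can compute, but it is useful when the change has been chosen by an adversary. In classical machine learning, differential privacy turns this observation into certificates of robustness~\cite{lecuyer}. Du \emph{et al.}~\cite{du} brought the idea to quantum classifiers through quantum differential privacy~\cite{zhou}. They proved that depolarisation of the whole register gives a robustness bound in which neither the gates nor the positions of the noise appear. They asked whether other natural noise can protect classifiers on many qubits.

Later work sharpened the certificate. Weber \emph{et al.}~\cite{weber} and Guan \emph{et al.}~\cite{guan} gave conditions in terms of trace distance and fidelity, and Ref.~\cite{weber} also treats depolarised inputs. Hirche \emph{et al.}~\cite{hirche} and Angrisani \emph{et al.}~\cite{angrisani} improved the privacy analysis and extended it to local noise. Local noise is much harder to follow through a deep circuit. A single layer of it hardly reduces the distinguishability of well-encoded states, and the gates may encode the data afresh before the next layer. Entropy arguments show that the input is eventually forgotten~\cite{aharonov,mfw,mehrabi}, but they give no contraction at small depth and do not control the rare outcomes that matter for privacy. Can the protection given by local noise be quantified sharply, without knowing the circuit?

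We show that it can. In several exact senses, the circuit on which local noise has the least effect is the one with no gates at all. We prove this for every power mean of the output spectrum of order at most one. Order zero gives the determinant, and from it a robustness bound. Order $-\infty$ gives the least eigenvalue, and from it a privacy bound. As in Ref.~\cite{du}, only the total amount of noise enters.

The main step is a sharp nonlinear logarithmic Sobolev inequality for all orders below one. Its classical version is due to Polyanskiy and Samorodnitsky~\cite{ps}, and the classical strong small-set expansion theorems~\cite{yu} are closely related to our extremal property. For qubit depolarisation, Beigi~\cite{beigi21} proved the inequality of order two, and Beigi and Mehrabi~\cite{mehrabi} recently settled order one in the form of a quantum Mrs.\ Gerber's lemma. For a single layer of depolarisation, Song \emph{et al.}~\cite{song} obtained a determinant comparison. Our proof borrows three ideas: King's use of dephasing in a basis that is unbiased for the state~\cite{king02}, integral formulas for quantum divergences~\cite{frenkel,ht,lhc}, and the proof of data processing by complex interpolation~\cite{beigi13}.

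We first recall the definitions. We then derive the spectral bounds, privacy and robustness, in that order, and finally show how close to optimal the certificate is and compare it with earlier bounds.

\section{Background}

The register has $n$ qubits, including all ancillas, which are supplied at the input. Logarithms are natural. We write $S$ for von Neumann entropy, $D(\cdot\|\cdot)$ for relative entropy, $H$ for binary entropy and $\tr=2^{-n}\Tr$ for the normalised trace. For a positive definite matrix $f$ and real $q\neq0$, put
\begin{equation}
\|f\|_q=(\tr f^q)^{1/q},\qquad \|f\|_0=\exp(\tr\ln f).
\end{equation}
The limits $q\to\pm\infty$ are the extreme eigenvalues of $f$.

\subsection{Classification task}

\begin{definition}[Quantum classifier]
A $K$-class quantum classifier is a channel followed by a POVM $\{\Pi_k\}_{k=0}^{K-1}$. The score $\ty_k(\sigma)$ is the probability of outcome $k$ on input $\sigma$. The label of $\sigma$ is $C$ if the margin $\ty_C(\sigma)-\max_{k\ne C}\ty_k(\sigma)$ is positive.
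\end{definition}

We let $\Dm$ be any number such that $\tr\Pi_k\ge1/\Dm$ for all $k$. For a projective measurement of a subsystem one can take the dimension of that subsystem, as in Ref.~\cite{du}.

\subsection{Adversarial examples}

Perturbations are measured by the trace distance $\tau(\sigma,\rho)=\frac12\Tr|\sigma-\rho|$. The adversary is otherwise unrestricted.

\begin{definition}[Adversarial robustness]
A classifier has robustness of size $\tau_D$ at $\sigma$ if every state $\rho$ with $\tau(\sigma,\rho)\le\tau_D$ has the same label as $\sigma$.
\end{definition}

\subsection{Differential privacy}

\begin{definition}[Quantum differential privacy~\cite{zhou}]
A classifier is $\epsilon$-differentially private at distance $\tau_D$ if $\ty_k(\rho)\le e^{\epsilon}\ty_k(\sigma)$ for all $k$ whenever $\tau(\sigma,\rho)\le\tau_D$.
\end{definition}

Global depolarisation is the channel $\cN_p(\sigma)=(1-p)\sigma+pI/2^n$. For a circuit with this noise, Theorem~1 of Ref.~\cite{du} certifies robustness of size $\tau_D$ under the condition
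\begin{equation}\label{eq:du}
\ty_C(\sigma)>e^{2\epsilon}\max_{k\ne C}\ty_k(\sigma),\qquad
e^\epsilon=1+\Dm\frac{(1-p)\tau_D}{p}.
\end{equation}

\section{Certifying quantum classifiers with local noise}

Let $P_1,P_2,P_3$ be the Pauli matrices $X,Y,Z$. The noise on each qubit is generated by
\begin{equation}\label{eq:generator}
\cL(A)=\frac12\sum_{c=1}^3w_c\,(A-P_cAP_c),\qquad
0\le w_1\le w_2\le w_3,\quad w_1+w_2=1 .
\end{equation}
Up to relabelling the axes and rescaling time, this is any nonzero Pauli Lindbladian other than pure dephasing. Pure dephasing has to be excluded, since it stores classical bits perfectly. The most slowly decaying direction is $Z$, with $\cL(Z)=Z$. Let $\cL_n$ be the sum of $\cL$ over the qubits and $\cT_t=e^{-t\cL_n}$. For $w_1=w_2=w_3=1/2$, the channel $\cT_t$ depolarises each qubit independently with probability $1-e^{-t}$.

A \emph{noisy circuit with parameter $\lambda$} is a channel
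\begin{equation}\label{eq:circuit}
\cE=\cU_l\circ\cT_{t_l}\circ\cdots\circ\cU_1\circ\cT_{t_1}\circ\cU_0,
\qquad \lambda=e^{-(t_1+\dots+t_l)},
\end{equation}
where $t_i\ge0$ and the $\cU_i$ are arbitrary unital channels on all $n$ qubits. They may be unitary gates, and they may contain further unital noise. We call the circuit \emph{idle} if every $\cU_i$ is the identity. Global depolarisation may also be inserted anywhere. It commutes with unital channels, so it can be collected into one $\cN_p$, where we assume $0\le p<1$. The scores are
\begin{equation}\label{eq:scores}
\ty_k(\sigma)=p\tr\Pi_k+(1-p)\Tr[\Pi_k\cE(\sigma)].
\end{equation}
The model of Ref.~\cite{du} is the case $\lambda=1$. Local noise can move the decision boundary, so all labels below are those of the noisy classifier, which is the one that is trained and run.

We start by bounding how fast the noise acts on a state of given entropy. For $b\ge0$ define
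\begin{equation}
J(b)=b\tanh b-\ln\cosh b,\qquad R_s(b)=\frac{\cosh((2s-1)b)}{\cosh b}.
\end{equation}
The function $J$ increases from $0$ to $\ln2$, and a qubit with polarisation $\tanh b$ has entropy $\ln2-J(b)$.

\begin{lemma}\label{lem:lsi}
Let $\omega>0$ be a state of $n$ qubits and define $b$ by $J(b)=\ln2-S(\omega)/n$. For every real $s\notin[0,1]$,
\begin{equation}\label{eq:lsi}
-\Tr\big[\omega^{1-s}\cL_n(\omega^s)\big]\ge\frac n2\big(R_s(b)-1\big).
\end{equation}
Equality holds when $\omega\propto(I+\mu Z)^{\otimes n}$ with $|\mu|<1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lsi}]
We measure the qubits one by one along adaptively chosen unbiased axes, which splits $n\ln2-S(\omega)$ into $n$ terms. Interpolation bounds each term by the contribution of one qubit to the left side. The full argument is in Appendix~\ref{app:lsi}.
\end{proof}

Integrating the lemma along the circuit, for all $s$ at once, gives the extremal property.

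\begin{prop}\label{prop:idle}
Let $\cE$ be a noisy circuit with parameter $\lambda=\tanh a<1$. For every state $\rho$ and every $q\le1$,
\begin{equation}\label{eq:means}
\|2^n\cE(\rho)\|_q\ge\big\|(I+\lambda Z)^{\otimes n}\big\|_q .
\end{equation}
Consequently, for all states $\rho,\sigma$ and $0\le s\le1$,
\begin{align}
\cE(\rho)&\ge(1-\lambda)^n\,I/2^n,\label{eq:floor}\\
\Tr\big[\cE(\rho)^s\cE(\sigma)^{1-s}\big]&\ge R_s(a)^n,\label{eq:overlap}\\
D\big(\cE(\rho)\|\cE(\sigma)\big)&\le n\lambda\ln\frac{1+\lambda}{1-\lambda}.\label{eq:kl}
\end{align}
Each bound is attained by the idle circuit on the inputs $\ket{0^n}$ and $\ket{1^n}$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:idle}]
Lemma~\ref{lem:lsi} bounds the time derivative of $\ln\|\cdot\|_q$ in terms of its derivative in $q$, and a maximum principle then applies. See Appendix~\ref{app:idle}.
\end{proof}

Privacy also involves the largest eigenvalue of $2^n\cE(\rho)$. The idle circuit reaches $(1+\lambda)^n$, and we match this exponent to leading order in $\lambda$.

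\begin{prop}\label{prop:ceiling}
There is a function $h$ with
\begin{equation}
h(\lambda)\le\frac{2\lambda\ln2}{1+\lambda},\qquad \lim_{\lambda\to0}\frac{h(\lambda)}{\lambda}=1,
\end{equation}
such that $\cE(\rho)\le e^{nh(\lambda)}I/2^n$ for every $n$, every noisy circuit with parameter $\lambda$ and every state $\rho$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:ceiling}]
The explicit bound follows from King's hypercontractivity theorem~\cite{king14}. The limit needs an approximate form of Lemma~\ref{lem:lsi} for $s$ just below one. See Appendix~\ref{app:ceiling}.
\end{proof}

The remaining results are expressed through
\begin{equation}\label{eq:eta}
\eta=\sqrt{1-(1-\lambda^2)^n}\le\min\{1,\sqrt n\,\lambda\}.
\end{equation}

\begin{lemma}\label{lem:dp}
Suppose $p>0$ or $\lambda<1$. The classifier~\eqref{eq:scores} is $\epsilon$-differentially private at distance $\tau_D\in(0,1]$, with
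\begin{equation}\label{eq:dp}
e^\epsilon=1+(1-p)\tau_D\,
\frac{\min\{\Dm\,\eta,\ e^{nh(\lambda)}-(1-\lambda)^n\}}{p+(1-p)(1-\lambda)^n}.
\end{equation}
For $p=0$, write the smallest budget valid for all gates and all POVMs as $e^\epsilon=1+\tau_D(e^{n\kappa}-1)$, and let $\kappa_0=\ln\frac{1+\lambda}{1-\lambda}$. Then $\kappa_0\le\kappa\le1.2\,\kappa_0$. Moreover $\kappa/\kappa_0\to1$ as $\lambda\to0$, uniformly in $n$ and $l$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
We apply the two propositions to the adjoint circuit. See Appendix~\ref{app:dp}.
\end{proof}

At $\lambda=1$, the first entry of the minimum gives the budget in Eq.~\eqref{eq:du}. Unlike that budget, Eq.~\eqref{eq:dp} stays finite at $p=0$. We now come to the main result.

\begin{theorem}[Infinite sampling case]\label{thm:main}
Consider a $K$-class classifier~\eqref{eq:scores} with any gates, any depth and any POVM. If
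\begin{equation}\label{eq:main}
\ty_C(\sigma)-\max_{k\ne C}\ty_k(\sigma)>2(1-p)\,\eta\,\tau_D ,
\end{equation}
with $\eta$ as in Eq.~\eqref{eq:eta}, then every state $\rho$ with $\tau(\sigma,\rho)\le\tau_D$ has the label $C$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Eq.~\eqref{eq:overlap}, any two outputs of $\cE$ are within trace distance $\eta$. Appendix~\ref{app:main} derives the claim from this.
\end{proof}

Theorem~\ref{thm:main} contains the certificate of Ref.~\cite{du}. Indeed $\ty_k\ge p/\Dm$, and the value of $\epsilon$ in Eq.~\eqref{eq:du} satisfies $e^{2\epsilon}-1\ge2\Dm(1-p)\tau_D/p$. Condition~\eqref{eq:du} therefore forces a margin above $2(1-p)\tau_D$, which implies Eq.~\eqref{eq:main}. The theorem carries over to estimated scores in the usual way.

\begin{theorem}[Finite sampling case]\label{thm:finite}
Let $\ty_k^{(N)}(\sigma)$ be the frequencies observed in $N$ independent runs, and let $\zeta>0$. With probability at least $1-2Ke^{-2N\zeta^2}$ the following holds: if
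\begin{equation}
\ty^{(N)}_C(\sigma)-\max_{k\ne C}\ty^{(N)}_k(\sigma)>2(1-p)\eta\tau_D+2\zeta,
\end{equation}
then every $\rho$ with $\tau(\sigma,\rho)\le\tau_D$ has the label $C$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By Hoeffding's inequality and a union bound, all $K$ frequencies are within $\zeta$ of the scores with the stated probability. On that event Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Quantum neural network}

As an illustration, take a network on $n=100$ qubits with $500$ layers. Suppose that each qubit is depolarised with probability $0.01$ after each layer, and that $p=0$. Then $\lambda\approx0.00657$ and $\eta\approx0.0656$. Whatever the trained parameters are, a margin $g$ certifies a radius of about $7.6g$. The margin bound of Ref.~\cite{weber} gives $0.5g$, and Eq.~\eqref{eq:du} gives nothing. At $\tau_D=0.1$, Lemma~\ref{lem:dp} guarantees $\epsilon\le0.33$ for every readout, while the idle circuit needs $\epsilon\ge0.24$.

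\section{Advantages of the certificate}

\subsection{Optimality}

Fix $n$, $p$ and $t_1,\dots,t_l$. Let $\eta^*$ be the infimum of the constants that can replace $\eta$ in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:opt}
Let $\lambda=\tanh a<1$.
\begin{enumerate}
\item[(a)] For all parameters, $\eta/\sqrt2\le\eta^*\le\eta$.
\item[(b)] For all parameters,
$\frac14e^{-2a\sqrt n}(1-\lambda^2)^{n/2}\le1-\eta^*\le(1-\lambda^2)^{n/2}$.
\item[(c)] If $n\ge2$ and all $t_i$ equal a fixed $t>0$, then
$\displaystyle\liminf_{l\to\infty}\frac{\eta^*}{\eta}\ge1-\frac{\pi}{4\sqrt{n-1}}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The examples for (a) and (b) are idle circuits with a majority readout. For (c) we move the signal gradually from all qubits into one. See Appendix~\ref{app:opt}.
\end{proof}

Part (b) identifies the exact exponential rate at which the protection disappears when the width grows at fixed $\lambda$. Part (c) shows that the factor $\sqrt2$ disappears for deep and wide circuits.

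Noise shrinks margins too, so it is worth checking that the certified radius does not vanish with them. For the majority classifier in part (a) with $p=0$, the true radius at $\ket{0^n}$ is $1/2$ at every depth. Theorem~\ref{thm:main} certifies every radius below $1/(2\sqrt2)$ at every depth, whereas half the margin tends to zero.

\subsection{Comparison to the best known bounds}

\emph{Margin bounds.} H\"older duality certifies a radius equal to half the margin, which is divided by $1-p$ under global depolarisation~\cite{weber}. Theorem~\ref{thm:main} enlarges this radius by the factor $1/\eta$. This factor exceeds one as soon as there is local noise, and eventually grows exponentially with depth. The sharper hypothesis-testing condition of Ref.~\cite{weber} is a semidefinite program in a given pair of states. To benefit from noise inside the circuit, it would have to be evaluated on the circuit's outputs.

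\emph{Products of contraction coefficients.} Layered circuits are handled in Ref.~\cite{hirche} by multiplying the contraction coefficients of the layers. The example in Theorem~\ref{thm:opt}(b) shows that the trace-distance coefficient of one layer is at least $1-(1-e^{-2t})^{n/2}$. The product therefore stays near one until the depth is exponential in $n$. In contrast, $\eta$ is small once the depth exceeds $(\ln n)/(2t)$ by a few multiples of $1/t$.

\emph{Entropy.} The strongest entropic bound for depolarisation comes from the quantum Mrs.\ Gerber's lemma~\cite{mehrabi}. With the Holevo and Fano inequalities it gives $c(\eta^*)\le nc(\lambda)$, where $c(x)=J(\artanh x)$. This is vacuous when $nc(\lambda)\ge\ln2$. It agrees with our bound to leading order as $n\lambda^2\to0$, but is strictly weaker for every $n\ge2$ and $0<\lambda<1$. To see this, note that $c(x)=\sum_{k\ge1}x^{2k}/(2k(2k-1))$, so the ratio of $c(x)$ to $-\ln(1-x^2)=\sum_{k\ge1}x^{2k}/k$ is strictly decreasing. Hence $c(\eta)<nc(\lambda)$.

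\emph{Reverse hypercontractivity.} For depolarisation, iterating the reverse hypercontractive inequality~\cite{ckmt,bdr} gives $\|2^n\cE(\rho)\|_0\ge2^{-n\lambda^2/(1-\lambda^2)}$. Cutting the circuit in half then gives $2^n\cE(\rho)\ge2^{-2n\lambda/(1-\lambda)}I$. Both exponents exceed the exact ones of Proposition~\ref{prop:idle} by a factor that is at least $2\ln2$ and that diverges as $\lambda\to1$.

\section{Discussion}

We have shown that a circuit-independent robustness bound does not require noise that commutes with the gates. For local Markovian Pauli noise, the width and the total noise are enough. They determine exactly the worst-case determinant, least eigenvalue and relative entropy, and they determine the best constant in the certificate within a factor $\sqrt2$.

Two questions remain open. We have not found $\eta^*$ exactly for all finite $n$ and $l$. We also expect Eq.~\eqref{eq:means} to hold in reverse for $q>1$, which would give $\kappa=\kappa_0$ at every depth, but we have proved only Proposition~\ref{prop:ceiling} in that direction. Our model excludes fresh ancillas and non-unital noise such as amplitude damping. These allow a circuit to expel entropy~\cite{fridge}, so any protection that accumulates with depth in that setting will need assumptions on the gates or on the strength of the noise.

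\appendix

\section{Proof of Lemma 1}\label{app:lsi}

Both sides of Eq.~\eqref{eq:lsi} are invariant under $s\mapsto1-s$, so we assume $s>1$. For $\omega>0$ and a Hermitian unitary $G$, write $\omega'=G\omega G$ and define
\begin{equation}
Q_s(\omega,G)=\Tr[\omega^{1-s}G\omega^sG],\qquad
\widetilde Q_s(\omega,G)=\Tr\Big[\big(\omega^{\frac{1-s}{2s}}\omega'\omega^{\frac{1-s}{2s}}\big)^s\Big].
\end{equation}
Both are homogeneous of degree one in $\omega$. For a state $\omega$, put $\bar\omega=(\omega+\omega')/2$ and
$\chi(\omega,G)=S(\bar\omega)-S(\omega)=D(\omega\|\bar\omega)$.
With $P_c^{(i)}$ acting on qubit $i$,
\begin{equation}\label{eq:dirichlet}
-\Tr[\omega^{1-s}\cL_n(\omega^s)]=\frac12\sum_{i=1}^n\sum_{c=1}^3w_c\big(Q_s(\omega,P_c^{(i)})-1\big).
\end{equation}
For $\omega\propto(I+\mu Z)^{\otimes n}$, the quantity $Q_s(\omega,P_c^{(i)})$ equals $R_s(b)$ for $c=1,2$ and equals $1$ for $c=3$. This gives the equality case.

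We use two known tools. First, let $\alpha,\beta>0$ be states and $E_\gamma(\alpha\|\beta)=\Tr(\alpha-\gamma\beta)_+$. Frenkel's formula~\cite{frenkel,ht} and Proposition~4.5 of Ref.~\cite{lhc} state, respectively, that
\begin{align}
D(\alpha\|\beta)&=\int_1^\infty\big[\gamma^{-1}E_\gamma(\alpha\|\beta)+\gamma^{-2}E_\gamma(\beta\|\alpha)\big]d\gamma,\label{eq:frenkel}\\
\Tr\Big[\big(\beta^{\frac{1-s}{2s}}\alpha\beta^{\frac{1-s}{2s}}\big)^s\Big]&\ge1+s(s-1)\int_1^\infty\big[\gamma^{s-2}E_\gamma(\alpha\|\beta)+\gamma^{-s-1}E_\gamma(\beta\|\alpha)\big]d\gamma.\label{eq:lhc}
\end{align}
For classical probability densities both are identities.

Second, let $F(z)$ be a matrix function that is analytic and bounded on the strip $0\le\operatorname{Re}z\le1$. The three-lines theorem for the unnormalised Schatten norms (see Ref.~\cite{beigi13}) gives
\begin{equation}\label{eq:threelines}
\|F(1/s)\|_{S_{2s}}\le\sup_{\operatorname{Re}z=0}\|F(z)\|_{S_\infty}^{1-1/s}\ \sup_{\operatorname{Re}z=1}\|F(z)\|_{S_2}^{1/s}.
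\end{equation}

\emph{Step 1: a single reflection.}
Let $\Phi_s=R_s\circ J^{-1}$ on $[0,\ln2)$ and $\theta=2s-1>1$. Then
\[
\frac{R_s'(b)}{J'(b)}=\frac{(\theta-1)\sinh((\theta+1)b)+(\theta+1)\sinh((\theta-1)b)}{2b}
\]
is positive and increasing. So $\Phi_s$ is increasing and convex, with $\Phi_s(0)=1$. We claim that every state $\omega>0$ satisfies
\begin{equation}\label{eq:pair}
\widetilde Q_s(\omega,G)\ge\Phi_s(\chi(\omega,G))\ge1 .
\end{equation}

The function $\psi(x)=\Tr|(\omega-\omega')/2-x\bar\omega|$ is convex. It is even, by conjugation with $G$. Since $\omega,\omega'>0$, there is $x_0<1$ such that $\psi(x)=|x|$ for $|x|\ge x_0$. Hence the measure $\psi''/2$ is the law of a symmetric random variable $\xi\in[-x_0,x_0]$, and $\psi(x)=\E|\xi-x|$. By homogeneity, for all real $x,y$,
\[
\Tr(x\omega+y\omega')_+=\E\big(x(1+\xi)+y(1-\xi)\big)_+ .
\]
The right sides of Eqs.~\eqref{eq:frenkel} and~\eqref{eq:lhc} are therefore unchanged when $\omega,\omega',\bar\omega$ are replaced by the densities $1+\xi$, $1-\xi$, $1$. With $B=\artanh|\xi|$, the symmetry of $\xi$ gives
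\begin{equation}\label{eq:classical}
\chi(\omega,G)=\E J(B),\qquad
\widetilde Q_s(\omega,G)\ge\E R_s(B),\qquad
D(\omega\|\omega')=2\,\E[B\tanh B].
\end{equation}
Jensen's inequality proves Eq.~\eqref{eq:pair}.

\emph{Step 2: unbiased measurements.}
Let $W=\operatorname{diag}(w_1,w_2,w_3)$. For every $m\in\mathbb R^3$ there are unit vectors $v_c$ and weights $u_c\ge0$ with
\begin{equation}\label{eq:frame}
W=\sum_{c=1}^3u_cv_cv_c^T,\qquad v_1,v_2\perp m,\qquad u_1+u_2\ge1 .
\end{equation}
It suffices to show this for $m\ne0$. If $Wm\ne0$, take $u_3v_3v_3^T=Wmm^TW/(m^TWm)$, so that $u_3\le w_3$. Otherwise take $u_3=0$. The remainder $W-u_3v_3v_3^T$ is positive semidefinite by Cauchy--Schwarz, annihilates $m$, and has trace at least $w_1+w_2=1$. Diagonalising it on $m^\perp$ gives Eq.~\eqref{eq:frame}.

We now measure the qubits of $\omega$ in order. Before step $i$, the previous outcomes $j\in\{\pm\}^{i-1}$ label an orthonormal basis $\ket j$ of the first $i-1$ qubits. Let $\omega_j=\bra j\omega\ket j>0$, an operator on the other qubits, and let $\hat\omega_j=\omega_j/\Tr\omega_j$. Apply Eq.~\eqref{eq:frame} with $m$ the Bloch vector of qubit $i$ in $\hat\omega_j$. This gives weights $u_{j,c}$ and observables $G_{j,c}=v_{j,c}\cdot P^{(i)}$. Choose $G_j$ from $\{G_{j,1},G_{j,2}\}$, and use its eigenvectors to extend $\ket j$ to $\ket{j+}$ and $\ket{j-}$.

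For either choice $\Tr[\hat\omega_jG_j]=0$, so the two outcomes are equally likely. Thus
\[
\chi_j:=\chi(\hat\omega_j,G_j)=\ln2+\tfrac12S(\hat\omega_{j+})+\tfrac12S(\hat\omega_{j-})-S(\hat\omega_j).
\]
Let $\E_i$ be the uniform average over $j\in\{\pm\}^{i-1}$. The entropies telescope, giving
\begin{equation}\label{eq:chain}
\sum_{i=1}^n\E_i\chi_j=n\ln2-S(\omega).
\end{equation}

\emph{Step 3: interpolation.}
We show that for each $i$,
\begin{equation}\label{eq:adaptive}
\sum_{j,c}u_{j,c}\,\widetilde Q_s(\omega_j,G_{j,c})\le\sum_cw_c\,Q_s(\omega,P_c^{(i)}).
\end{equation}
Let $F(z)$ be the direct sum, over the pairs $(j,c)$ with $u_{j,c}>0$, of the rectangular matrices
\[
F_{j,c}(z)=u_{j,c}^{z/2}\;\omega_j^{(z-1)/2}\,\bra j\,\omega^{(1-sz)/2}\,G_{j,c}\,\omega^{sz/2}.
\]
It is analytic and bounded on the strip.

On $\operatorname{Re}z=0$, each block is $V_j=\omega_j^{-1/2}\bra j\omega^{1/2}$ multiplied on both sides by unitaries. Since $V_jV_j^\dagger=I$, we get $\|F(z)\|_{S_\infty}=1$.

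On $\operatorname{Re}z=1$, the factor $\omega_j^{(z-1)/2}$ is unitary, so
\[
\|F(z)\|_{S_2}^2=\sum_{j,c}u_{j,c}\big\|\bra j\omega^{(1-sz)/2}G_{j,c}\,\omega^{sz/2}\big\|_{S_2}^2
=\sum_{j,c}w_c\big\|\bra j\omega^{(1-sz)/2}P_c^{(i)}\omega^{sz/2}\big\|_{S_2}^2 .
\]
The second equality uses Eq.~\eqref{eq:frame} and the fact that, for fixed $j$, the squared norm is a quadratic form in $v_{j,c}$. Summing over the basis $\ket j$ gives the right side of Eq.~\eqref{eq:adaptive}.

At $z=1/s$, since $G_{j,c}$ does not act on the measured qubits,
\[
F_{j,c}F_{j,c}^\dagger=u_{j,c}^{1/s}\;\omega_j^{\frac{1-s}{2s}}G_{j,c}\,\omega_j\,G_{j,c}\,\omega_j^{\frac{1-s}{2s}} .
\]
So $\|F(1/s)\|_{S_{2s}}^{2s}$ is the left side of Eq.~\eqref{eq:adaptive}. That inequality now follows from Eq.~\eqref{eq:threelines}.

\emph{Step 4: conclusion.}
In Step 2, always choose the $G_j$ with the smaller value of $\widetilde Q_s(\hat\omega_j,\cdot)$. Subtract $\sum_cw_c=\sum_cu_{j,c}$ from both sides of Eq.~\eqref{eq:adaptive}. Using $u_{j,1}+u_{j,2}\ge1$ and Eq.~\eqref{eq:pair}, we obtain
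\[
\sum_cw_c\big(Q_s(\omega,P_c^{(i)})-1\big)
\ge\E_i\sum_cu_{j,c}\big(\widetilde Q_s(\hat\omega_j,G_{j,c})-1\big)
\ge\E_i\widetilde Q_s(\hat\omega_j,G_j)-1\ge\E_i\Phi_s(\chi_j)-1 .
\]
Sum over $i$ and apply Jensen's inequality with Eq.~\eqref{eq:chain}. The sum is at least $n(R_s(b)-1)$, and Eq.~\eqref{eq:dirichlet} completes the proof. \qed

\section{Proof of Proposition 1}\label{app:idle}

For $0<\mu<1$, call a matrix $f>0$ with $\tr f=1$ \emph{$\mu$-flat} if $\|f\|_q\ge\|(I+\mu Z)^{\otimes n}\|_q$ for all $q\le1$. The output of a unital channel is majorised by its input, and power means of order $q\le1$ are Schur-concave. Unital channels therefore preserve $\mu$-flatness.

We show that if $f$ is $\mu$-flat, then $\cT_T(f)$ is $\mu e^{-T}$-flat. Put $f_t=\cT_t(f)$ and $\Lambda(t,q)=\frac1n\ln\|f_t\|_q$. Define $\Lambda^*$ in the same way from $\cT_t((I+\mu Z)^{\otimes n})=(I+\mu e^{-t}Z)^{\otimes n}$. Both functions are smooth, also at $q=0$. They are bounded, because all eigenvalues stay in a compact subset of $(0,\infty)$.

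For $q<1$ with $q\ne0$, put $\omega=f_t^q/\Tr f_t^q$ and $s=1/q\notin[0,1]$. Differentiation gives
\begin{equation}\label{eq:derivatives}
\partial_t\Lambda=-\frac1n\Tr[\omega^{1-s}\cL_n(\omega^s)],\qquad
q^2\partial_q\Lambda=\ln2-\frac{S(\omega)}n .
\end{equation}
By Lemma~\ref{lem:lsi}, $\partial_t\Lambda$ is at least $\frac12[R_s(J^{-1}(q^2\partial_q\Lambda))-1]$, which is an increasing function of $\partial_q\Lambda$. For $\Lambda^*$ equality holds. Hence at any point $(t,q)$ with $q<1$ and $q\neq0$,
\begin{equation}\label{eq:implication}
\partial_q\Lambda>\partial_q\Lambda^*\quad\Longrightarrow\quad\partial_t\Lambda\ge\partial_t\Lambda^* .
\end{equation}
The hypothesis is an open condition, so the implication extends to $q=0$ by continuity.

For $\delta>0$, consider $\Gamma=\Lambda^*-\Lambda-\delta t-\delta(1-q)$ on $[0,T]\times(-\infty,1]$. It is nonpositive at $t=0$ and at $q=1$, and it tends to $-\infty$ uniformly as $q\to-\infty$. If it were positive somewhere, it would have a maximum with $t>0$ and $q<1$. At that point $\partial_q\Gamma=0$ and $\partial_t\Gamma\ge0$, that is,
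\[
\partial_q\Lambda=\partial_q\Lambda^*+\delta,\qquad \partial_t\Lambda\le\partial_t\Lambda^*-\delta .
\]
This contradicts Eq.~\eqref{eq:implication}. So $\Gamma\le0$, and letting $\delta\to0$ gives $\Lambda\ge\Lambda^*$, as claimed.

Now let $\rho>0$ have least eigenvalue $r$. If $((1+\mu)/2)^n\ge1-r$, then $2^n\rho$ is majorised by $(I+\mu Z)^{\otimes n}$ and is therefore $\mu$-flat. Passing through the layers shows that $2^n\cE(\rho)$ is $\mu\lambda$-flat. Letting $\mu\to1$ gives Eq.~\eqref{eq:means}, and $q\to-\infty$ gives Eq.~\eqref{eq:floor}. Both extend to singular $\rho$ by continuity.

For Eq.~\eqref{eq:overlap}, let $f=2^n\cE(\rho)$ and $g=2^n\cE(\sigma)$ have eigenbases $\ket x$ and $\ket y$. The probability distribution $2^{-n}|\langle x|y\rangle|^2$ has uniform marginals. Take $1/2<s<1$ and $\theta=2s-1$. The classical reverse H\"older inequality for this distribution, with conjugate exponents $\theta/s$ and $-\theta/(1-s)$, gives
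\[
\tr[f^sg^{1-s}]\ge\|f\|_\theta^s\,\|g\|_{-\theta}^{1-s}\ge\Big(\frac{\cosh\theta a}{\cosh a}\Big)^n .
\]
In the last step we used $\|(I+\lambda Z)^{\otimes n}\|_q=(\cosh qa)^{n/q}/\cosh^na$. Symmetry and continuity give the other values of $s$. Both sides of Eq.~\eqref{eq:overlap} equal one at $s=1$, and comparing their derivatives there gives Eq.~\eqref{eq:kl}. The idle circuit has outputs $2^{-n}(I\pm\lambda Z)^{\otimes n}$, which attain all the bounds. \qed

We record one consequence. At $s=1/2$, Eq.~\eqref{eq:overlap} shows that $\Tr|\sqrt{\cE(\rho)}\sqrt{\cE(\sigma)}|\ge(1-\lambda^2)^{n/2}$. The Fuchs--van de Graaf inequality~\cite{fvdg}, $\tau(\alpha,\beta)^2\le1-(\Tr|\sqrt\alpha\sqrt\beta|)^2$, then gives
\begin{equation}\label{eq:diameter}
\tau(\cE(\rho),\cE(\sigma))\le\eta\qquad\text{for all states }\rho,\sigma .
\end{equation}
Equations~\eqref{eq:floor} and~\eqref{eq:diameter} hold trivially at $\lambda=1$.

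\section{Proof of Proposition 2}\label{app:ceiling}

Define $h(\lambda)$ as the supremum of $\frac1n\ln\|2^n\cE(\rho)\|_\infty$ over all $n$, all circuits with parameter $\lambda$ and all inputs. The idle circuit gives $h(\lambda)\ge\ln(1+\lambda)$.

Cut a circuit as $\cE=\cE_2\circ\cE_1$ at half of its total noise time. Both $\cE_1$ and the adjoint $\cE_2^\dagger$ are noisy circuits with parameter $\sqrt\lambda$. For a pure state $\phi$,
\[
2^n\Tr[\phi\,\cE(\rho)]\le\|2^n\cE_2^\dagger(\phi)\|_2\,\|2^n\cE_1(\rho)\|_2 .
\]
It suffices to bound the second factor for all such circuits and inputs, and by continuity we may assume $\rho>0$.

King's theorem~\cite[Theorem~1]{king14} states that $\|\cT_t(f)\|_{q'}\le\|f\|_q$ for $q>1$ and $q'-1=e^{2t}(q-1)$. It applies because $\cL$ is self-adjoint, generates unital channels and has spectral gap one. Unital channels do not increase these norms. Let $f_t$ be $2^n$ times the state after noise time $t$. Chaining the inequalities from time $t_0$ to the end of $\cE_1$ gives
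\begin{equation}\label{eq:hyper}
\|2^n\cE_1(\rho)\|_2\le\|f_{t_0}\|_q,\qquad q=1+\lambda e^{2t_0}\le2 .
\end{equation}
At $t_0=0$ the right side is at most $2^{n\lambda/(1+\lambda)}$, which proves the explicit bound.

For the limit, fix $t_0>0$ and put $s=1/q=1-\delta$. Then $\delta\le\lambda e^{2t_0}$ tends to zero with $\lambda$, and we assume $\delta\le1/4$. Define $\Psi$ by $\Psi(J(b))=b\tanh b$, with $\Psi=0$ on negative numbers. It is nondecreasing and convex, since its slope at $J(b)$ is $1+\sinh(2b)/(2b)$.

We first show that every state $\omega>0$ and Hermitian unitary $G$ satisfy
\begin{equation}\label{eq:approx}
\frac{1-Q_s(\omega,G)}\delta\ge2\Psi\big(\chi(\omega,G)-H(\sqrt\delta)\big)-\sqrt\delta .
\end{equation}
Let $\alpha=(1-\sqrt\delta)\omega+\sqrt\delta\,\omega'$ and $\alpha'=G\alpha G$, so that $\alpha'\ge\sqrt\delta\,\alpha$. For $0<s<1$, the map $(A,B)\mapsto\Tr[A^sB^{1-s}]$ is jointly concave~\cite{lieb}. Hence $Q_s(\omega,G)\le Q_s(\alpha,G)$.

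Let $(\alpha_x,\ket x)$ and $(\alpha'_y,\ket y)$ be the eigenpairs of $\alpha$ and $\alpha'$. Let $L=\ln(\alpha_x/\alpha'_y)$, where $(x,y)$ has probability $\alpha_x|\langle x|y\rangle|^2$. Then
\[
Q_s(\alpha,G)=\E e^{-\delta L},\quad \E L=D(\alpha\|\alpha'),\quad \E e^{-L}=1,\quad \E e^{L}=\Tr[\alpha^2(\alpha')^{-1}]\le\delta^{-1/2}.
\]
The inequality $e^{-\delta L}\le1-\delta L+2\delta^2(\cosh L-1)$ gives $(1-Q_s(\alpha,G))/\delta\ge D(\alpha\|\alpha')-\sqrt\delta$. By the two identities in Eq.~\eqref{eq:classical} and Jensen's inequality, $D(\alpha\|\alpha')\ge2\Psi(\chi(\alpha,G))$. Finally $\bar\alpha=\bar\omega$ and $S(\alpha)\le S(\omega)+H(\sqrt\delta)$, so $\chi(\alpha,G)\ge\chi(\omega,G)-H(\sqrt\delta)$. This proves Eq.~\eqref{eq:approx}.

Now repeat Step 2 of Appendix~\ref{app:lsi}, choosing the $G_j$ with the smaller value of $1-Q_s(\hat\omega_j,\cdot)\ge0$. Dephasing in the basis $\ket j$ is an average over unitaries that commute with $P_c^{(i)}$. Concavity therefore gives $Q_s(\omega,P_c^{(i)})\le\E_iQ_s(\hat\omega_j,P_c^{(i)})$. As $Q_s$ is quadratic in its second argument, Eq.~\eqref{eq:frame} yields
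\[
\sum_cw_c\big(1-Q_s(\omega,P_c^{(i)})\big)\ge\E_i\sum_cu_{j,c}\big(1-Q_s(\hat\omega_j,G_{j,c})\big)\ge\E_i\big(1-Q_s(\hat\omega_j,G_j)\big).
\]
Combining this with Eqs.~\eqref{eq:dirichlet}, \eqref{eq:chain}, \eqref{eq:approx} and Jensen's inequality, we get
\begin{equation}\label{eq:approxlsi}
\frac{\Tr[\omega^{1-s}\cL_n(\omega^s)]}{n\delta}\ge\Psi_\delta\Big(\ln2-\frac{S(\omega)}n\Big),\qquad
\Psi_\delta(y):=\Psi\big(y-H(\sqrt\delta)\big)-\frac{\sqrt\delta}2 .
\end{equation}

Let $y(t)=(n\delta)^{-1}\ln\|f_t\|_q\in[0,\ln2]$. It is nonincreasing, also across the gates. Put $\omega=f_t^q/\Tr f_t^q$. The function $\ell(r)=\ln\tr f_t^r$ is convex and $\ell(1)=0$, so
\[
n\ln2-S(\omega)=q\ell'(q)-\ell(q)\ge\frac{\ell(q)}{q-1}=ny(t).
\]
The formula for $\partial_t\Lambda$ in Eq.~\eqref{eq:derivatives} holds for $q>1$ as well. With Eq.~\eqref{eq:approxlsi} it gives $\dot y\le-\Psi_\delta(y)$ between the gates.

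Let $y_0=J(\artanh e^{-t_0})$. The substitution $y=J(b)$ shows that $\int_{y_0}^{\ln2}dy/\Psi(y)=t_0$. Fix $y_1\in(y_0,\ln2)$. For small $\delta$, the function $\Psi_\delta$ is bounded below by a positive constant on $[y_1,\ln2]$. If $y(t_0)\ge y_1$, the differential inequality gives
\[
t_0\le\int_{y_1}^{\ln2}\frac{dy}{\Psi_\delta(y)} .
\]
As $\delta\to0$, the right side tends to $\int_{y_1}^{\ln2}dy/\Psi(y)<t_0$. Hence $y(t_0)<y_1$ for all sufficiently small $\lambda$, with a threshold that does not depend on $n$, the circuit or the input.

By Eq.~\eqref{eq:hyper}, $h(\lambda)\le2\delta y_1\le2\lambda e^{2t_0}y_1$ for these $\lambda$. Letting $y_1\to y_0$,
\[
\limsup_{\lambda\to0}\frac{h(\lambda)}{\lambda}\le2e^{2t_0}J(\artanh e^{-t_0}).
\]
The right side tends to one as $t_0\to\infty$, because $J(b)\sim b^2/2$ as $b\to0$. \qed

\section{Proof of Lemma 2}\label{app:dp}

Let $A=\cE^\dagger(\Pi_k)$, and let $d$ be the difference between its largest and smallest eigenvalues. The adjoint $\cE^\dagger$ is a noisy circuit with parameter $\lambda$. Applying Propositions~\ref{prop:idle} and~\ref{prop:ceiling} to the state $\Pi_k/\Tr\Pi_k$ gives
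\[
(1-\lambda)^n(\tr\Pi_k)\,I\le A\le e^{nh(\lambda)}(\tr\Pi_k)\,I .
\]
Equation~\eqref{eq:diameter} also gives $d\le\eta\le\Dm\,\eta\tr\Pi_k$. So $d/\tr\Pi_k$ is at most the minimum in Eq.~\eqref{eq:dp}. That equation now follows from
\[
\ty_k(\rho)-\ty_k(\sigma)\le(1-p)\tau_D\,d,\qquad
\ty_k(\sigma)\ge\big[p+(1-p)(1-\lambda)^n\big]\tr\Pi_k .
\]

For $p=0$ we obtain $\kappa\le h(\lambda)-\ln(1-\lambda)$. Since $\lambda/(1+\lambda)\le\ln(1+\lambda)\le-\ln(1-\lambda)$, this is at most $(\frac12+\ln2)\kappa_0<1.2\,\kappa_0$. It is also $(1+o(1))\kappa_0$ as $\lambda\to0$.

For the lower bound take the idle circuit, $\Pi_0=\ket{0^n}\bra{0^n}$, $\sigma=\ket{1^n}\bra{1^n}$ and $\rho=(1-\tau_D)\sigma+\tau_D\Pi_0$. Then $\ty_0(\rho)/\ty_0(\sigma)=1+\tau_D(e^{n\kappa_0}-1)$. \qed

\section{Proof of Theorem 1}\label{app:main}

Write $\rho-\sigma=\tau(\sigma,\rho)(\rho_+-\rho_-)$ with states $\rho_\pm$. By Eqs.~\eqref{eq:scores} and~\eqref{eq:diameter}, for every $k$,
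\[
|\ty_k(\rho)-\ty_k(\sigma)|\le(1-p)\,\tau_D\,\tau(\cE(\rho_+),\cE(\rho_-))\le(1-p)\eta\tau_D .
\]
For $k\ne C$, Eq.~\eqref{eq:main} then gives $\ty_C(\rho)-\ty_k(\rho)\ge\ty_C(\sigma)-\ty_k(\sigma)-2(1-p)\eta\tau_D>0$. \qed

\section{Proof of Theorem 3}\label{app:opt}

By Appendix~\ref{app:main}, any uniform bound on the trace distance between outputs is an upper bound on $\eta^*$. For lower bounds we use the inputs $\rho_+=\ket{0^n}\bra{0^n}$ and $\rho_-=\ket{1^n}\bra{1^n}$. Say that a binary classifier has \emph{bias} $\beta>0$ if $\ty_0(\rho_\pm)=\frac12\pm\frac12(1-p)\beta$. For $0<x\le1/2$, the state $(\frac12+x)\rho_++(\frac12-x)\rho_-$ then has margin $2(1-p)\beta x$. It is at distance $x$ from a state with margin zero. Hence $\eta^*\ge\beta$.

\emph{Part (a).} Let $n\in\{2m+1,2m+2\}$. Use the idle circuit, measure $2m+1$ qubits in the computational basis and output the majority. Each bit is flipped with probability $(1-\lambda)/2$. The bias therefore satisfies $\beta(0)=0$, $\beta(1)=1$ and $\beta'(\lambda)=c_m(1-\lambda^2)^m$, where $c_m=(2m+1)\binom{2m}m4^{-m}$. The function $\Delta(\lambda)=\beta(\lambda)^2+(1-\lambda^2)^{m+1}-1$ vanishes at $0$ and at $1$, and
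\[
\Delta'(\lambda)=2\lambda(1-\lambda^2)^m\big[c_m\beta(\lambda)/\lambda-(m+1)\big].
\]
The bracket is nonincreasing because $\beta$ is concave. So $\Delta$ attains its minimum at an endpoint, and $\Delta\ge0$. It follows that
\[
\beta^2\ge1-(1-\lambda^2)^{m+1}\ge\tfrac12\big[1-(1-\lambda^2)^{2m+2}\big]\ge\tfrac12\eta^2 .
\]

\emph{Part (b).} Use the idle circuit and the majority of all $n$ bits, breaking ties at random. If $\pi_\pm$ are the two distributions of the measured string, then
\[
1-\beta=\sum_x\min\{\pi_+(x),\pi_-(x)\}\le\sum_x\sqrt{\pi_+(x)\pi_-(x)}=(1-\lambda^2)^{n/2}.
\]

For the other inequality, let $f=2^n\cE(\rho)$ be any output and put $\vartheta=e^{-2a\sqrt n}\cosh^{-n}a$. For $u>0$, Eq.~\eqref{eq:means} at $q=-u$ bounds the fraction of eigenvalues of $f$ below $\vartheta$ by
\[
\vartheta^u\tr f^{-u}\le\vartheta^u\cosh^{nu}a\,\cosh^n(ua)\le\exp\big(-2ua\sqrt n+nu^2a^2/2\big).
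\]
At $u=2/(a\sqrt n)$ this equals $e^{-2}<1/4$. Thus every operator $0\le M\le I$ with $\tr M\ge1/2$ has probability at least $\vartheta/4$ in every output. For any two-outcome test, one of the two operators has this property. So any two outputs are within trace distance $1-\vartheta/4$. Since $\cosh^{-n}a=(1-\lambda^2)^{n/2}$, this is the claimed bound.

\emph{Part (c).} Identify diagonal matrices with functions of $x\in\{\pm1\}^n$, with inner product $\langle f,g\rangle=\tr[fg]$. Then $\cT_t$ multiplies each monomial of degree $k$ by $e^{-kt}$. Let $V$ be the space of mean-zero functions that are symmetric in $x_2,\dots,x_n$, and let $\Sigma=x_2+\dots+x_n$. On $V$, the map $A=e^t\cT_t$ is a positive semidefinite contraction whose fixed space is spanned by $x_1$ and $\Sigma$.

Put $g_j=jx_1+\Sigma$ for $1\le j<n$, and $g_n=x_1$. Let $\mathcal C_j$ be the unital channel that applies a uniformly random permutation of the basis states preserving $g_j$. On $V$ it is the orthogonal projection onto the functions of $g_j$.

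The only vectors of $V$ fixed by both $\mathcal C_j$ and $A$ are the multiples of $g_j$. This is clear for $j=n$. For $j<n$, the points $(x_1,\Sigma)=(1,1-n)$ and $(-1,2j+1-n)$ have the same value of $g_j$. If $c_1x_1+c_2\Sigma$ agrees on them, then $c_1=jc_2$. Since $\mathcal C_jA\mathcal C_j$ is a positive semidefinite contraction, $(\mathcal C_jA)^k=(\mathcal C_jA\mathcal C_j)^{k-1}\mathcal C_jA$ converges as $k\to\infty$ to the orthogonal projection onto $g_j$.

Divide the $l$ layers into $n$ consecutive blocks whose lengths all tend to infinity with $l$. Use $\mathcal C_j$ after each noise layer of block $j$, and finally measure $x_1$. On diagonal states the circuit commutes with $x\mapsto-x$. So it has a bias, given by $\beta=\langle x_1,\cE(\varphi)\rangle$, where $\varphi=2^{n-1}(\rho_+-\rho_-)\in V$ is the sum of all monomials of odd degree. The projection of $\varphi$ onto $g_1$ is $g_1$ itself, which has norm $\sqrt n$. Therefore
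\[
\lim_{l\to\infty}\frac\beta\lambda=\sqrt n\prod_{j=1}^{n-1}\cos(\theta_{j+1}-\theta_j),
\]
where $\theta_j$ is the angle between $g_j$ and $\Sigma$. Explicitly, $\theta_j=\arctan(j/\sqrt{n-1})$ for $j<n$, and $\theta_n=\pi/2$. Each increment is at most $1/\sqrt{n-1}$, and their sum is at most $\pi/2$. The product is thus at least
\[
1-\frac12\sum_{j=1}^{n-1}(\theta_{j+1}-\theta_j)^2\ge1-\frac{\pi}{4\sqrt{n-1}} .
\]
Together with $\eta^*\ge\beta$ and $\eta\le\sqrt n\,\lambda$, this proves the claim. \qed

\end{document}
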